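\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Constant-Factor Approximation of AC Load Delivery and Its Worst-Case Attack in Three Classes of Meshed Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The load that a damaged grid can still deliver is the value of a nonconvex program, and vulnerability analysis places one or two further levels of optimization on top of it. We show that this value agrees with the value of a convex quadratic program, up to a factor that depends only on the voltage band and the ranges of the line and load angles. Size, topology, and degree of overload are arbitrary. Our model uses the exact AC equations for series impedances, with voltage limits but no thermal limits. The result holds for (I) single-source networks with arbitrary R/X ratios, with limits imposed at the buses that receive power; (II) networks with output-limited generators at a common set point and a common R/X ratio that is positive and not too large; and (III) single-source networks with a common R/X ratio and power factor. Mild conditions on the load angles apply throughout.

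In these classes, the worst impedance attack and the best reinforcement against it, each chosen from a polytope, can be approximated in polynomial time within a constant factor of delivered load. In class III the factor tends to $4/3$ as the voltage band narrows, and any factor below $4/3$ is NP-hard. In the same class and limit, raising impedances can increase the deliverable load by a factor of at most $1+e^{-2}$, and this constant is sharp.
\end{abstract}

\noindent\textbf{Keywords:} AC power flow equations, load shedding, vulnerability analysis, approximation algorithms, Braess's paradox

\section{Introduction}

Suppose that the lines of a power network have been weakened, so that its demands can no longer be met at acceptable voltages. Kim and Wright \cite{KW} formulate the least disruptive response as a nonlinear program over the AC power flow equations, and compute local solutions by sequential linear programming. They propose the optimal value as a measure of disruption, with which one could search for damaging attacks and choose capital improvements.

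Three difficulties stand in the way of this proposal. A local solution does not reveal the optimal value. The attacker must optimize that value over the impedances, and the planner must optimize the attacker's result in turn. Finally, the measure need not be monotone, since weakening a line can help. We resolve all three, up to explicit constant factors, for three classes of networks of arbitrary size and topology.

\subsection{Our Approach}

We compare the largest deliverable load $M$ with the value $W$ of a minimum-cut relaxation in which each line is charged quadratically. The function $W$ is convex in the impedance magnitudes and concave in their reciprocals. It can therefore be minimized by an attacker and maximized by a planner. Our main result, Theorem~\ref{thm:main}, bounds $M/W$ above and below in each of the three classes.

When R/X ratios differ, the network has no maximum principle, and voltage deviations can be amplified without bound. We use the freedom to shed load to get around this. The non-uniform part of the impedance matrix is small in a load-weighted $\ell_2$ norm, so we throttle each load according to the deviation that this part causes at its bus. The throttled AC equations define a contraction whose fixed point retains a constant fraction of the load. When generators have limited output, we use a different fixed point, together with a test function that eliminates their unconstrained reactive power.

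All our ratios concern the load \emph{delivered}, so they are most informative for severe events. This choice is forced: for polyhedral attack sets, the worst-case load \emph{shed} is NP-hard to approximate within any constant (Theorem~\ref{thm:hard}).

\subsection{Previous Work}

Salmer\'on, Wood, and Baldick \cite{SWB} pose grid interdiction as a bilevel program over the linearized (DC) equations, and Brown et al.\ \cite{BCSW} discuss the addition of a defender. Bienstock and Verma \cite{BV10} introduce attacks that raise impedances continuously. Kim, Wright, Bienstock, and Harnett \cite{KWBH} carry this attack model to the AC equations, with minimal load adjustment as the inner problem, and apply local methods. Pinar et al.\ \cite{PMDL} replace a lossless AC model by a network inhibition problem, and Lin \cite{Lin} treats line removals numerically. Coffrin et al.\ \cite{CBTSB} bound AC load delivery by convex relaxations. These papers do not prove approximation ratios for the AC problem.

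AC feasibility is NP-hard in general \cite{LGV,BV19}. Khonji, Chau, and Elbassioni \cite{KCE} give approximation algorithms for serving indivisible loads on radial networks. On meshed networks, fixed-point arguments certify solvability under light loading \cite{BZ,SDB,WBLP}. We know of no earlier network-independent ratio for voltage-limited load delivery on meshed AC networks, or for the associated attack and reinforcement problems.

Several of our tools are borrowed. The convexity properties of $W$ parallel those of effective resistance \cite{SH,GBS}. Lemmas~\ref{lem:schur} and \ref{lem:obstacle} are discrete forms of standard potential theory, and the level-set estimate in Theorem~\ref{thm:braess} is in the manner of Maz'ya \cite{Maz}. Reducing a measure until its potential is bounded is a device from the theory of analytic capacity \cite{DO}. The constant $4/3$ arises from the same inequality as in selfish routing \cite{RT}, where Roughgarden \cite{Rou} also finds a matching hardness result. Braess's paradox in circuits is described by Cohen and Horowitz \cite{CH}.

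\subsection{Outline}

Section~\ref{sec:form} gives the model and the main theorem. Sections~\ref{sec:I}, \ref{sec:II}, and \ref{sec:III} prove it for the three classes, and Section~\ref{sec:III} also determines how far monotonicity can fail. Section~\ref{sec:vuln} treats attack and reinforcement, and Section~\ref{sec:con} lists what remains open.

\section{Formulation, Overview of the Results, and Notation}\label{sec:form}

We first define the deliverable load and its convex model. The last subsection collects facts about graph Laplacians.

\subsection{Problem Formulation}

The network is a connected graph with line set $\cL$. Its buses are the slack bus $0$, the generators $\cG$, and the demand buses $\cD$. We write $j=\sqrt{-1}$. Line $(i,k)$ has impedance $z_{ik}=r_{ik}e^{j\alpha_{ik}}$, where $r_{ik}>0$ and $\alpha_{ik}\in[0,\pi/2]$. It carries the current $J_{ik}=(V_i-V_k)/z_{ik}$, where $V_i$ is the complex voltage. Bus $i$ draws the current $I_i=-\sum_kJ_{ik}$.

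Bus $i\in\cD$ requests the complex power $d_ie^{j\beta_i}$, with $d_i\ge0$, and may be curtailed at constant power factor. An operating point $(x,V)$ satisfies $V_0=1$ and
\begin{align}
&V_i\bar I_i=x_ie^{j\beta_i},\quad 0\le x_i\le d_i,\quad I_i=0\text{ if }x_i=0, && i\in\cD,\label{eq:load}\\
&|V_i|=1,\quad 0\le P_i:=-\re(V_i\bar I_i)\le P_i^{\max}, && i\in\cG.\label{eq:gen}
\end{align}
We fix $\delta\in(0,1/5]$, put $v=1-\delta$, and impose the limits
\begin{equation}\label{eq:lim}
1-\delta\le|V_i|\le1+\delta
\end{equation}
at the buses specified below. The \emph{deliverable load} $M$ is the supremum of $\sum_ix_i$ over these operating points.

With limits at all buses, these are the constraints of \cite{KW} for a network without shunts or taps, whose generators share one set point and can be turned down to zero. We do not charge for redispatch. We measure load by apparent power, which is within a factor $\sqrt2$ of the measure $|P|+|Q|$ used in \cite{KW}.

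We consider three classes of networks.
\begin{itemize}
\item[(I)] $\cG=\emptyset$, and \eqref{eq:lim} is imposed where $x_i>0$. For some reference angles $\alpha$ and $\beta$, all lines and loads satisfy
\[
|\alpha_{ik}-\alpha|\le\gamma\le\pi/4,\qquad |\beta_i-\beta|\le\eta<\pi/2,\qquad |\alpha_{ik}-\beta|\le\psi<\pi/2.
\]
\item[(II)] $\cG$ is arbitrary, and \eqref{eq:lim} is imposed at all buses. All lines have the same angle $\alpha<\pi/2$, with $\sin\alpha>\delta$, and all loads satisfy $\cos\beta_i\ge p\ge\delta$.
\item[(III)] $\cG=\emptyset$, and \eqref{eq:lim} is imposed at all buses. All lines have angle $\alpha$, all loads have angle $\beta$, and $c:=\cos(\alpha-\beta)>0$.
\end{itemize}
Taking all five angles equal to $\pi/4$ in class I admits every network with nonnegative resistances, reactances, and active and reactive demands. Proposition~\ref{prop:gain} shows that the limits in class I cannot be extended to unserved buses.

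\subsection{The Convex Model}

For a real or complex function $f$ on the buses, let $\cE(f)=\sum_{(i,k)\in\cL}|f_i-f_k|^2/r_{ik}$. Call $f$ \emph{admissible} if $f_0=0$ and $0\le f\le1$. For $\tau>0$, define
\begin{equation}\label{eq:W}
W(\tau)=\min_{f\text{ admissible}}\ \tau\cE(f)+\sum_{i\in\cD}d_i(1-f_i)+\sum_{i\in\cG}P_i^{\max}f_i.
\end{equation}
It is immediate that
\begin{equation}\label{eq:scale}
W(\tau)\le W(\tau')\le(\tau'/\tau)W(\tau)\qquad\text{for }\tau\le\tau'.
\end{equation}

\begin{theorem}\label{thm:main}
Every network in class I, II, or III satisfies
\[
b\,W(\tau)\le M\le C\,b\,W(\tau),
\]
with the following constants, in which $\lambda=\sqrt{\sin\gamma}$ and $\chi=1/v+\delta/(vc)^2$:
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|ccc}
\text{class}&\tau&b&C\\\hline
\mathrm{I}&v\delta\cos\gamma&(1+\lambda)^{-2}&\dfrac{4(1+\lambda)^2(1-v\cos\eta)}{3v^2\delta\cos\gamma\cos\eta\cos\psi}\\
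\mathrm{II}&\delta(\sin\alpha-\delta)^2&1-2\delta&\dfrac{(1+\delta)^2}{p\,\tau(1-2\delta)\cos\alpha}\\
\mathrm{III}&\delta/c&1/\chi&4\chi/3
\end{array}
\]
\end{theorem}

For example, in class I with $\delta=0.1$ we have $C<58$ for all nonnegative data, and $C<5.4$ when $1\le X/R\le3$ and the power factor is $0.9$ lagging. In class II with $\delta=0.1$, $X/R=3$, and $p=0.85$, we have $C<79$. In class III with $\delta=0.05$, $X/R=1$, and power factor $0.9$ lagging, we have $C<1.5$.

In classes I and III the proofs also compute a load vector that achieves the lower bound. In class II they establish only its existence, which is all that Section~\ref{sec:vuln} needs.

\subsection{Laplacian Terminology and Notation}

Let $(Lf)_i=\sum_k(f_i-f_k)/r_{ik}$. The maximum principle states that if $f$ is real and $Lf\le0$ outside a nonempty set $T$, then $f\le\max_Tf$. Hence a complex $f$ with $Lf=0$ outside $T$ takes its values in the convex hull of $f(T)$. When all lines have angle $\alpha$, we have $LV=-e^{j\alpha}I$.

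For the rest of this subsection let $\cG=\emptyset$. The \emph{Green matrix} $G$ is the inverse of $L$ with row and column $0$ deleted. It is positive definite, has nonnegative entries, and satisfies $\cE(f)=f^TG^{-1}f$ for real $f$ with $f_0=0$. We define
\[
S(\tau)=\max\{\one^T\mu:\ 0\le\mu\le d,\ G\mu\le\tau\one\}.
\]

\begin{lemma}\label{lem:schur}
Let $\mu\ge0$, $G\mu\le\tau\one$, and $D=\operatorname{diag}(\mu)$. Then $\|D^{1/2}G^{1/2}\|_2^2\le\tau$. Equivalently, $\sum_i\mu_if_i^2\le\tau\cE(f)$ for all real $f$ with $f_0=0$.
\end{lemma}
\begin{proof}
The squared norm equals the spectral radius of $GD$, a nonnegative matrix with row sums at most $\tau$.
\end{proof}

\begin{lemma}\label{lem:obstacle}
Let $\mu$ maximize $\tau\one^T\mu-\frac12\mu^TG\mu$ over $0\le\mu\le d$. Then $G\mu\le\tau\one$. There are a set $U\subseteq\cD$ and an admissible $h$, with $h=1$ on $U$ and $Lh=0$ on $\cD\setminus U$, such that
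\begin{equation}\label{eq:cut}
\one^T\mu=\tau\cE(h)+\sum_id_i(1-h_i).
\end{equation}
Moreover, $W(\tau)\le\one^T\mu\le S(\tau)\le\frac43W(\tau)$.
\end{lemma}
\begin{proof}
Put $y=G\mu/\tau$ and $y_0=0$. By optimality, $y_i\le1$ where $\mu_i>0$, and $y_i\ge1$ where $\mu_i<d_i$. Since $(Ly)_i=0$ where $\mu_i=0$, the maximum principle gives $y\le1$ everywhere.

Let $U=\{i:y_i=1\}$, so that $\mu=d$ outside $U$. The stated conditions and $h_0=0$ determine $h$, and $0\le h\le1$ by the maximum principle. We have
\[
\mu^Th=\tau\,y^TLh=\tau\sum_{i\in U}(Lh)_i=\tau\cE(h),\qquad \mu^T(\one-h)=d^T(\one-h).
\]
This proves \eqref{eq:cut}, and with it the first two inequalities. If $\mu'$ is feasible for $S(\tau)$ and $f$ is admissible, Lemma~\ref{lem:schur} shows that the objective in \eqref{eq:W} is at least $\sum_i\mu_i'(f_i^2+1-f_i)\ge\frac34\one^T\mu'$.
\end{proof}

\section{Networks with Arbitrary R/X Ratios}\label{sec:I}

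This section proves Theorem~\ref{thm:main} for class I. Subsection~\ref{sec:Iup} gives the upper bound and Subsection~\ref{sec:Ilow} the construction. Subsection~\ref{sec:gain} explains the treatment of unserved buses.

\subsection{An Upper Bound}\label{sec:Iup}

The following estimate applies on every solution branch, with no assumption on voltage angles.

\begin{lemma}\label{lem:Iup}
In class I, let $t=(1-v\cos\eta)/\cos\psi$. Then $M\le4W(t)/(3v\cos\eta)$.
\end{lemma}
\begin{proof}
Given an operating point, put $X=\sum_ix_i$, $E=\sum_{\cL}r_{ik}|J_{ik}|^2$, and $B=|\sum_{\cD}I_i|$. The slack bus supplies the loads and the losses, so
\[
\sum_{\cD}\bar I_i=\sum_{\cD}x_ie^{j\beta_i}+\sum_{\cL}z_{ik}|J_{ik}|^2.
\]
Multiplying by $e^{-j\beta}$ and taking real parts gives $B\ge X\cos\eta+E\cos\psi$. Since $|I_i|\le x_i/v$, we also have $X\ge vB$. Together these imply $E\le tB$.

For admissible $f$, summation by parts and the Cauchy--Schwarz inequality give
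\[
\Big|\sum_{\cD}f_iI_i\Big|=\Big|\sum_{\cL}(f_i-f_k)J_{ik}\Big|\le\sqrt{\cE(f)\,tB}\le t\cE(f)+B/4.
\]
Thus $B\le t\cE(f)+B/4+\sum_id_i(1-f_i)/v$. Minimizing over $f$ yields $\frac34B\le W(t)/v$, and the claim follows from $X\le B/\cos\eta$.
\end{proof}

Since $t\ge\delta\ge v\delta\cos\gamma$, the upper bound in Theorem~\ref{thm:main} follows from \eqref{eq:scale}.

\subsection{A Contraction That Sheds Load}\label{sec:Ilow}

Let $\hat G$ be the Green matrix for the magnitudes $\hat r_{ik}=r_{ik}/\cos(\alpha_{ik}-\alpha)$, and let $s=v\delta/(1+\lambda)$. Lemma~\ref{lem:obstacle}, applied to $\hat G$ and $s$, supplies $\mu$ with $0\le\mu\le d$ and $\hat G\mu\le s\one$. Since $1/\hat r_{ik}\ge\cos\gamma/r_{ik}$, it also gives
\begin{equation}\label{eq:mass}
\one^T\mu\ge W(s\cos\gamma)\ge W(v\delta\cos\gamma)/(1+\lambda).
\end{equation}
We may assume $\mu\ne0$. Put $D=\operatorname{diag}(\mu)$ and $\|w\|_\mu^2=\sum_i\mu_i|w_i|^2$.

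Let $Y$ be the admittance matrix with row and column $0$ deleted. The line weights of $e^{j\alpha}Y$ are $(1-j\tan(\alpha_{ik}-\alpha))/\hat r_{ik}$. Hence
\[
e^{j\alpha}Y=\hat G^{-1/2}(\mathrm{Id}+jK)\hat G^{-1/2}
\]
for a real symmetric $K$ with $\|K\|_2\le\tan\gamma$. In particular $Z=Y^{-1}$ exists, and $V=\one-ZI$ on $\cD$. Write $Z=e^{j\alpha}\hat G+R$. By diagonalizing $K$, we see that $(\mathrm{Id}+jK)^{-1}$ has norm at most $1$ and is within $\sin\gamma=\lambda^2$ of the identity. Lemma~\ref{lem:schur} then yields
\begin{equation}\label{eq:op}
\|ZDw\|_\mu\le s\|w\|_\mu,\qquad\|RDw\|_\mu\le\lambda^2s\|w\|_\mu.
\end{equation}

Let $\Omega$ be the set of complex vectors $w$ that vanish outside the support of $\mu$ and satisfy $|w_i|\le1/v$. For $w\in\Omega$ put $V(w)=\one-ZDw$, and for $i$ in the support of $\mu$ define
\[
\sigma_i(w)=\max\Big\{0,\ 1-\frac{v\,|(RDw)_i|}{\lambda s}\Big\},\qquad
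\Phi_i(w)=\frac{\sigma_i(w)\,e^{-j\beta_i}}{\overline{V_i(w)}}.
\]
Here $\Phi_i=0$ if $\sigma_i=0$ or $\mu_i=0$. If $\lambda=0$, then $R=0$ and we set $\sigma_i=1$.

\begin{theorem}\label{thm:contr}
In class I, $\Phi$ maps $\Omega$ into itself and is a contraction in $\|\cdot\|_\mu$ with factor at most $0.98$. At its fixed point, the loads $x_i=\mu_i\sigma_i$ and the voltages $V(w)$ form an operating point with $\sum_ix_i\ge W(v\delta\cos\gamma)/(1+\lambda)^2$.
\end{theorem}
\begin{proof}
For $w\in\Omega$ we have $|(\hat GDw)_i|\le s/v$. Therefore
\begin{equation}\label{eq:disc}
\sigma_i(w)>0\quad\Longrightarrow\quad|1-V_i(w)|\le s/v+\lambda s/v=\delta.
\end{equation}
This shows that $\Phi(\Omega)\subseteq\Omega$. For $w,w'\in\Omega$ it also gives
\[
|\Phi_i(w)-\Phi_i(w')|\le\frac{|\sigma_i(w)-\sigma_i(w')|}{v}+\frac{|V_i(w)-V_i(w')|}{v^2},
\]
where the first term suffices if either value of $\sigma_i$ is zero. By \eqref{eq:op}, the Lipschitz constant of $\Phi$ is at most
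\[
\lambda+\frac{s}{v^2}\le\lambda+\frac1{4(1+\lambda)}<0.98,
\]
because $\delta\le1/5$ and $\lambda\le2^{-1/4}$.

At the fixed point, the currents $I=Dw$ satisfy \eqref{eq:load}, and \eqref{eq:disc} gives \eqref{eq:lim} at the served buses. Since $|w_i|\le\sigma_i/v$, the definition of $\sigma$ and \eqref{eq:op} imply
\[
\|\one-\sigma\|_\mu\le\lambda v\|w\|_\mu\le\lambda\|\sigma\|_\mu.
\]
Let $m$ and $\omega$ be the mean and variance of $\sigma$ under the weights $\mu/\one^T\mu$. Then $(1-m)^2+\omega\le\lambda^2(m^2+\omega)$. As $\lambda<1$, we obtain $m\ge1/(1+\lambda)$, and \eqref{eq:mass} completes the proof.
\end{proof}

A $C$-approximate global solution is thus obtained from one box-constrained convex quadratic program and a linearly convergent iteration, whose rate does not depend on the network.

\subsection{Limits at Unserved Buses}\label{sec:gain}

Passive networks with two kinds of elements can have voltage gain greater than one \cite{Eps}. This has the following consequence.

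\begin{proposition}\label{prop:gain}
Fix two distinct line angles in $[0,\pi/2]$, let $\cG=\emptyset$, and impose \eqref{eq:lim} at all buses. For every $C$ there is a network with these angles and a single load, and there are magnitudes $r\le r'$, such that $M(r')>C\,M(r)$. Thus no nonincreasing function of $r$ approximates $M$ within a constant.
\end{proposition}
\begin{proof}
Join bus $1$, with $d_1=1$, to the slack bus by a line with $r=1$. All buses added below are unloaded, so their deviations $1-V_i$ are fixed multiples of $1-V_1$.

Let $\vartheta\in(0,\pi/2]$ be the difference of the two angles. Given buses with deviations $u$ and $u'$, join a new bus to them by one line of each angle, of equal and very large impedance magnitude. In the limit the earlier multiples are unchanged. With the angles suitably assigned, the new deviation is $u+\zeta(u'-u)$, where $\zeta=e^{j\vartheta/2}/(2\cos(\vartheta/2))$.

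Start with the slack bus in the role of $u'$, and repeat with the newest bus in that role. After $m$ steps the deviation is $(1-\zeta^m)u$. Choose $m$ with $\re\zeta^m<0$, so that $|1-\zeta^m|>1$. By cascading such stages, we obtain a bus whose multiple $H$ is as large in modulus as we wish.

Scaling all added impedances by a large common factor preserves $H$ and ensures $|I_1|\le2|1-V_1|$. The limits force $|H||1-V_1|\le3$, so $M(r)\le6(1+\delta)/|H|$.

Now raise the impedances between bus $1$ and the added buses. Each added bus has a path to the slack bus that avoids bus $1$, so all their multiples tend to zero. Eventually they are at most $1$ in modulus, and $|Z_{11}|\le2$. For $x_1=v\delta/2$, Brouwer's theorem then solves $1-V_1=Z_{11}x_1e^{-j\beta_1}/\bar V_1$ with $|1-V_1|\le\delta$. Hence $M(r')\ge v\delta/2$.
\end{proof}

\section{Networks with Output-Limited Generators}\label{sec:II}

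We now prove Theorem~\ref{thm:main} for class II. Throughout this section, $\rho=\delta(\sin\alpha-\delta)$ and $\tau=\rho(\sin\alpha-\delta)$. The upper bound comes from the balance of active power.

\begin{lemma}
In class II, $M\le(1+\delta)^2W(\tau)/(p\,\tau\cos\alpha)$.
\end{lemma}
\begin{proof}
Take an operating point and an admissible $f$. For a line $(i,k)$, put $F_{ik}=\frac12\re((V_i+V_k)\bar J_{ik})$ and $g_{ik}=\frac12(f_i+f_k)$. The active powers entering the line at its two ends are $\pm F_{ik}+\frac12r_{ik}|J_{ik}|^2\cos\alpha$, and $|F_{ik}|\le(1+\delta)|J_{ik}|$. Weighting the balance at bus $i$ by $f_i^2$, we obtain
\begin{align*}
\sum_{\cG}P_if_i^2-\sum_{\cD}x_if_i^2\cos\beta_i
&=\sum_{\cL}\Big(F_{ik}(f_i^2-f_k^2)+\tfrac12(f_i^2+f_k^2)\,r_{ik}|J_{ik}|^2\cos\alpha\Big)\\
&\ge\sum_{\cL}\Big(-2(1+\delta)|f_i-f_k|\,g_{ik}|J_{ik}|+r_{ik}\,g_{ik}^2|J_{ik}|^2\cos\alpha\Big)\\
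&\ge-(1+\delta)^2\cE(f)/\cos\alpha.
\end{align*}
Since $f_i^2\le f_i$ and $1-f_i^2\le2(1-f_i)$, it follows that
\[
p\sum_{\cD}x_i\le\frac{(1+\delta)^2}{\cos\alpha}\cE(f)+2\sum_{\cD}d_i(1-f_i)+\sum_{\cG}P_i^{\max}f_i.
\]
Because $(1+\delta)^2/(\tau\cos\alpha)\ge2$, minimizing over $f$ proves the claim.
\end{proof}

For the lower bound, a generator that reaches its limit is allowed to fall behind in phase, and a load is curtailed when its voltage reaches distance $\rho$ from $1$. The next lemma shows that these rules are consistent with all the constraints.

\begin{lemma}\label{lem:equil}
In class II there is an operating point with $|1-V_i|\le\delta$ at all buses, such that
\begin{itemize}
\item[(a)] for $i\in\cD$, we have $|1-V_i|\le\rho$ if $x_i>0$, and $|1-V_i|\ge\rho$ if $x_i<d_i$;
\item[(b)] for $i\in\cG$, we have $V_i=e^{-j\theta_i}$ with $\theta_i\in[0,\delta]$, and $P_i=P_i^{\max}$ if $\theta_i>0$.
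\end{itemize}
\end{lemma}
\begin{proof}
Consider triples $(\theta,x,I)$ with $\theta\in[0,\delta]^{\cG}$, $0\le x\le d$, and $|I_i|\le d_i/v$ for $i\in\cD$. Each determines $V$, and hence the outputs $P_i$, through the linear system $V_0=1$, $V_i=e^{-j\theta_i}$ on $\cG$, and $LV=-e^{j\alpha}I$ on $\cD$. Let $\tilde V_i$ be the projection of $V_i$ onto the disc of radius $\rho$ about $1$. With brackets denoting projection onto an interval, the map
\[
\theta_i\mapsto[\theta_i+P_i-P_i^{\max}]_{[0,\delta]},\qquad
x_i\mapsto[x_i+\rho-|1-V_i|]_{[0,d_i]},\qquad
I_i\mapsto x_ie^{-j\beta_i}/\overline{\tilde V_i}
\]
is continuous, so it has a fixed point by Brouwer's theorem. There (a) holds, and therefore so does \eqref{eq:load}. Also $P_i\ge P_i^{\max}$ if $\theta_i>0$, and $P_i\le P_i^{\max}$ if $\theta_i<\delta$.

We claim that all voltages lie in the convex set
\[
\{z:\ |1-z|\le\delta,\ \ \re(e^{j(\delta-\alpha)}z)\ge\cos\alpha\}.
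\]
For the slack bus and the generators, this holds because $\cos(\alpha-\delta+\theta)\ge\cos\alpha$ for $0\le\theta\le\delta<\alpha$. For served buses it follows from (a), since $\rho\le\delta$ and $\cos(\alpha-\delta)-\cos\alpha\ge\rho$. At all other buses $LV=0$, and the maximum principle proves the claim. In particular \eqref{eq:lim} holds everywhere.

It remains to check generators with $\theta_i\in\{0,\delta\}$. Note that $P_i=(L\Pi)_i$, where $\Pi=\re(e^{j(\theta_i-\alpha)}V)$ and $\Pi_i=\cos\alpha$.

If $\theta_i=\delta$, the claim says that $\Pi$ is minimal at $i$. Then $0\ge P_i\ge P_i^{\max}\ge0$, so $P_i=P_i^{\max}$.

If $\theta_i=0$, then $\Pi\le\cos\alpha$ on $\{0\}\cup\cG$. On $\cD$ we have $L\Pi=-\re I\le0$, because $\re(e^{-j\beta_k}V_k)\ge p-\delta\ge0$. By the maximum principle $\Pi$ is maximal at $i$, so $P_i\ge0$. Thus \eqref{eq:gen} and (b) hold.
\end{proof}

We can now bound the load that this point delivers.

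\begin{theorem}
In class II, the operating point of Lemma~\ref{lem:equil} satisfies $\sum_ix_i\ge(1-2\delta)W(\tau)$.
\end{theorem}
\begin{proof}
We test the equation $e^{-j\alpha}LV=-I$ against $T_i=(V_i^2-1)/2$. Since $T_i-T_k=\frac12(V_i+V_k)(V_i-V_k)$, summation by parts gives
\begin{equation}\label{eq:test}
-\sum_i\bar T_iI_i=\sum_{\cL}e^{-j\alpha}\,\frac{\bar V_i+\bar V_k}{2}\,\frac{|V_i-V_k|^2}{r_{ik}}.
\end{equation}
All voltages are within $\delta$ of $1$, so the imaginary part of the right side is at most $-(\sin\alpha-\delta)\cE(V)$.

On the left, $T_0=0$. A generator with reactive output $Q_i$ has $-I_i=(P_i-jQ_i)V_i$ and $\bar T_iV_i=j\sin\theta_i$. Its term has imaginary part $P_i\sin\theta_i$, in which $Q_i$ does not appear. Hence
\begin{equation}\label{eq:energy}
(\sin\alpha-\delta)\cE(V)+\sum_{\cG}P_i\sin\theta_i\le\sum_{\cD}|T_i||I_i|.
\end{equation}

Take the admissible function $f_i=\min\{1,|1-V_i|/\rho\}$. Then $\tau\cE(f)\le(\sin\alpha-\delta)\cE(V)/\rho$. By (b), each generator satisfies $P_i^{\max}f_i\le P_i\sin\theta_i/(\rho\cos(\delta/2))$. By (a), each demand bus satisfies $|T_i||I_i|\le\rho f_i(1+\delta/2)x_i/v$. So \eqref{eq:energy} gives
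\[
\tau\cE(f)+\sum_{\cG}P_i^{\max}f_i\le\frac{1+\delta/2}{v\cos(\delta/2)}\sum_{\cD}x_if_i\le\frac1{1-2\delta}\sum_{\cD}x_if_i.
\]
Finally, (a) implies $d_i(1-f_i)=x_i(1-f_i)$. Adding these terms gives $W(\tau)\le\sum_ix_i/(1-2\delta)$.
\end{proof}

\section{Sharp Constants for Uniform Networks}\label{sec:III}

In this section the network is in class III and $\tau=\delta/c$. We first compare $M$ with $S(\tau)$, and then study monotonicity.

\subsection{Comparison with a Linear Program}

The next lemma combines a discrete form of Kato's inequality \cite{Kato} with a fixed-point argument of the kind used in \cite{BZ,WBLP}.

\begin{lemma}\label{lem:III}
In class III, every operating point satisfies $Gx\le\tau\one$. Conversely, every $x$ with $0\le x\le d$ and $Gx\le(\tau/\chi)\one$ belongs to an operating point. Hence $S(\tau)/\chi\le M\le S(\tau)$.
\end{lemma}
\begin{proof}
Let $(x,V)$ satisfy \eqref{eq:load} with nonzero voltages. Multiply $(LV)_i=-e^{j\alpha}I_i$ by $\bar V_i/|V_i|$ and take real parts. Since $\re(V_k\bar V_i)\le|V_k||V_i|$, we get $(L|V|)_i\le-cx_i/|V_i|$. Applying $G$ shows first that $|V|\le\one$, and then that $\one-|V|\ge cGx$. The lower voltage limit now gives $Gx\le\tau\one$.

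For the converse, put $t=\tau/(v\chi)=\delta/(c+\delta/(vc))$, so that $t\le\delta/c$. The equations \eqref{eq:load} hold at any fixed point of
\[
V_i\mapsto1-\sum_kG_{ik}x_k\,e^{j(\alpha-\beta)}/\bar V_k.
\]
Consider this map on the compact convex set where $\re V_i\ge v$ and $|V_i-1|\le t$. The sum has modulus at most $t$. Also $\re(e^{j(\alpha-\beta)}/\bar V_k)\le c/v+t/v^2$, so the sum has real part at most $t(c+t/v)\le\delta$. The set is therefore mapped into itself, and Brouwer's theorem gives a solution. It satisfies $v\le|V_i|\le1$ by the first paragraph.
\end{proof}

Together with Lemma~\ref{lem:obstacle}, this completes the proof of Theorem~\ref{thm:main}. The load vector $\mu/\chi$, with $\mu$ from that lemma, achieves the lower bound.

\subsection{How Much Can Damage Help?}

Since $W$ is nonincreasing in $r$, Theorem~\ref{thm:main} shows that raising impedances multiplies $M$ by at most $C$ in each class. In class III we can identify the best constant as $\delta\to0$.

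\begin{theorem}\label{thm:braess}
Let $\kappa=1+e^{-2}$. In class III with $\delta,\alpha,\beta$ fixed, the supremum of $M(r')/M(r)$ over all networks with $d\neq0$ and all $r\le r'$ lies between $\kappa/\chi$ and $\kappa\chi$. In particular it tends to $1+e^{-2}$ as $\delta\to0$.
\end{theorem}
\begin{proof}
Primes refer to the magnitudes $r'$. By Lemma~\ref{lem:III}, it suffices to show that the supremum of $S'(\tau)/S(\tau)$ is $\kappa$. The appendix gives networks that approach this value, so we prove the upper bound here.

Let $s_1=2e^{-2}/\kappa$, and define $\Psi:[0,1]\to[0,1]$ by
\[
\Psi(s)=\tfrac12\kappa e\,s\quad(s\le s_1),\qquad \Psi(s)=\sqrt{\kappa s-e^{-2}}\quad(s\ge s_1).
\]
The linear piece is tangent to the square root at $s_1$. Therefore
\begin{equation}\label{eq:Psi}
1-\Psi(s)^2\le\kappa(1-s),\qquad\int_0^1\Big(\frac{d\Psi}{ds}\Big)^2ds=\frac\kappa2+\frac\kappa4\ln e^2=\kappa.
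\end{equation}

Take $h$ and $U$ from Lemma~\ref{lem:obstacle} for the magnitudes $r$, and put $f=\Psi(h)$. For $0<s<1$, summing $Lh$ over $\{h>s\}$ shows that
\[
\sum_{h_i>s\ge h_k}\frac{h_i-h_k}{r_{ik}}=\sum_{i\in U}(Lh)_i=\cE(h).
\]
For $h_i>h_k$, the Cauchy--Schwarz inequality gives $(f_i-f_k)^2\le(h_i-h_k)\int_{h_k}^{h_i}(d\Psi/ds)^2ds$. Dividing by $r_{ik}$ and summing, we obtain $\cE(f)\le\kappa\cE(h)$.

Now let $\mu'$ attain $S'(\tau)$. Using Lemma~\ref{lem:schur}, the inequality $\cE'\le\cE$, and then \eqref{eq:Psi} and \eqref{eq:cut}, we have
\[
\one^T\mu'\le\tau\cE'(f)+\sum_id_i(1-f_i^2)\le\kappa\Big(\tau\cE(h)+\sum_id_i(1-h_i)\Big)\le\kappa S(\tau).\qedhere
\]
\end{proof}

\section{Vulnerability Analysis for Power Systems}\label{sec:vuln}

We now apply Theorem~\ref{thm:main} to attack and reinforcement, and show that its limiting constant in class III cannot be improved for the attack problem.

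\subsection{Attack and Reinforcement}

A planner chooses admittance magnitudes $y$ from a polytope $\cY\subset(0,\infty)^{\cL}$. An attacker chooses multipliers $a$ from a polytope $\cA\subset[1,\infty)^{\cL}$. The impedance magnitudes become $r_{ik}=a_{ik}/y_{ik}$, the angles are unchanged, and the operator delivers $M(y,a)$. Both polytopes are nonempty and are given by linear inequalities, possibly with auxiliary variables. An attack budget with a cap on each line is a special case.

\begin{theorem}\label{thm:game}
In each of classes I, II, and III, with $C$ as in Theorem~\ref{thm:main}, there are $\hat y\in\cY$ and $\hat a\in\cA$ such that
\begin{equation}\label{eq:saddle}
M(y,\hat a)\le C\,M(\hat y,a)\qquad\text{for all }y\in\cY,\ a\in\cA.
\end{equation}
They are obtained from one second-order cone program. With $(1+\epsilon)C$ in place of $C$, they can be computed in time polynomial in the input length and $\log(1/\epsilon)$.
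\end{theorem}
\begin{proof}
Write the objective of \eqref{eq:W} as
\[
H(y;a,f)=\tau\sum_{\cL}y_{ik}\frac{(f_i-f_k)^2}{a_{ik}}+\sum_{\cD}d_i(1-f_i)+\sum_{\cG}P_i^{\max}f_i.
\]
This continuous function is affine in $y$ and jointly convex in $(a,f)$, on compact convex sets. It therefore has a saddle point $(\hat y;\hat a,\hat f)$, with value $H^*$. The model value $W$ is at most $H^*$ at $(y,\hat a)$ and at least $H^*$ at $(\hat y,a)$. Theorem~\ref{thm:main} gives
\[
M(y,\hat a)\le CbH^*\le C\,M(\hat y,a).
\]

To compute the saddle point, introduce variables $\xi_{ik}$ with $\xi_{ik}a_{ik}\ge(f_i-f_k)^2$, and replace $\max_{y\in\cY}y^T\xi$ by its linear programming dual. The result is a second-order cone program, and $\hat y$ is recovered from its multipliers. The problems of the two players are convex programs over polytopes, so the ellipsoid method solves them to the required accuracy in polynomial time.
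\end{proof}

If $\cY$ is a single point, \eqref{eq:saddle} says that $\hat a$ is within a factor $C$ of the globally worst attack. In general it implies
\[
\inf_{a\in\cA}M(\hat y,a)\ \ge\ \frac1C\,\sup_{y\in\cY}\,\inf_{a\in\cA}M(y,a),
\]
so $\hat y$ approximately solves the three-level problem of planner, attacker, and operator. No power flow problem has to be solved to find either decision.

\subsection{Hardness of Improving the Factor}

We use the hardness of label cover \cite{ALMSS,Raz}, in the regular form given in \cite{Fei}. An instance is a biregular bipartite graph with a map $\pi_{uw}:\Sigma_1\to\Sigma_2$ on each edge $(u,w)$. A labeling assigns elements of $\Sigma_1$ to left vertices and elements of $\Sigma_2$ to right vertices. It satisfies the edge if $\pi_{uw}$ sends the label of $u$ to that of $w$. For each $\epsilon>0$ there are fixed finite alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\epsilon^2$ can be.

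\begin{theorem}\label{thm:hard}
Fix the parameters $\delta,\alpha,\beta$ of class III, and let the attack polytope be part of the input. It is NP-hard to approximate $\min_{a\in\cA}M$ within any constant less than $4/3$, even on star networks. It is also NP-hard to approximate the largest load shed, $\max_{a\in\cA}(\one^Td-M)$, within any constant.
\end{theorem}
\begin{proof}
A leaf joined to the slack bus by a line of magnitude $r$ can receive $x$ at voltage magnitude $s$ exactly when $|s+(rx/s)e^{j(\alpha-\beta)}|=1$. This is impossible for $s>1$. For $s\in[v,1]$ it determines $rx\ge0$ as a continuous function of $s$ that vanishes at $s=1$. The feasible values of $rx$ thus form an interval $[0,d^*]$ with $d^*>0$. Give each leaf the demand $d^*$, so that the fraction it can receive is $\min\{1,1/r\}$. Rounding $d^*$ to a rational number changes this fraction by an arbitrarily small amount.

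Given a label cover instance, create one leaf for each right vertex $w$ and each subset $T\subseteq\Sigma_2$. The attacker chooses, for every vertex, a nonnegative measure $\nu$ of mass at most one on its labels. For each edge $(u,w)$ we require that $\pi_{uw}$ push $\nu_u$ forward to $\nu_w$. These constraints are linear, and $\nu=0$ satisfies them. The line to leaf $(w,T)$ has magnitude $\epsilon$ before the attack and $r=\epsilon+2\nu_w(T)$ after it.

If all edges can be satisfied, take point masses at the labels. Half of the leaves then have $r>2$, so at most $3/4$ of the demand is delivered.

In the other case, take any feasible $\nu$. Label the vertices independently according to $\nu$, assigning any missing mass arbitrarily. Edge $(u,w)$ is satisfied with probability at least $\|\nu_w\|_2^2$, so the average of $\|\nu_w\|_2^2$ over $w$ is at most $\epsilon^2$. For uniformly random $T$, the variable $2\nu_w(T)$ has mean at most $1$ and variance $\|\nu_w\|_2^2$. The average of $\max\{r-1,0\}$ over the leaves is therefore at most $2\epsilon$. Since $\min\{1,1/r\}\ge1-\max\{r-1,0\}$, at least a fraction $1-2\epsilon$ of the demand is delivered.

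Both claims follow by taking $\epsilon$ small.
\end{proof}

Since $\chi\to1$ as $\delta\to0$, Theorems~\ref{thm:game} and \ref{thm:hard} identify $4/3$ as the limiting approximation threshold for polyhedral attacks in class III.

\section{Conclusions}\label{sec:con}

In three classes of meshed AC networks, the deliverable load is within a constant of a function that is monotone, convex in the impedance magnitudes, and concave in the admittance magnitudes. The vulnerability analysis proposed by Kim and Wright can therefore be carried out in these classes by convex optimization, with global guarantees on delivered load. For uniform single-source networks and a narrow voltage band, we found the best constants: $4/3$ for computing an attack, and $1+e^{-2}$ for the failure of monotonicity.

We do not claim that the constants for classes I and II are tight, and we have no polynomial-time method for the operating point in class II. The hardness proof uses a general polytope, so a single budget constraint may permit a better ratio. Shunts, thermal limits, positive minimum outputs, and all-or-nothing line removals are not covered.

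\appendix
\section{Networks That Approach the Constant $1+e^{-2}$}

Scaling the demands and $\tau$ by a common factor scales $S$ by that factor, so we may take $\tau=1$. Let $q_0=0$, and let $e^{-1}=q_1<\dots<q_m=1$ be equally spaced. Put
\[
d_k=\frac1{q_k}\Big(\frac1{q_k}-\frac1{q_{k+1}}\Big)\quad(k<m),\qquad d_m=1,
\]
so that $\sum_{k\ge l}d_kq_k=1/q_l$.

For $k=1,\dots,m$, feeder $k$ is a path from the slack bus through buses $(k,1),\dots,(k,k)$. Its only load is $d_k$, at the last bus. Its $l$th line has magnitude $(q_l-q_{l-1})/(d_kq_k)$, so the magnitudes along the feeder sum to $1/d_k$. Tie lines of a common magnitude $s$ join $(k,l)$ to $(k+1,l)$ for $l\le k<m$.

As $s\to\infty$ the feeders decouple, and the largest entry of $Gd$ tends to $1$. Hence $S(1)\to\sum_kd_k$.

As $s\to0$ the buses with equal $l$ merge. The Green matrix tends to that of a single path whose $l$th line has magnitude $q_l(q_l-q_{l-1})$. Its entry for the buses $(m,m)$ and $(k,k)$ thus tends to $R_k=\sum_{l\le k}q_l(q_l-q_{l-1})\le R_m$. In the limit, the constraint at bus $(m,m)$ forces a total shed of at least $(\sum_kd_kR_k-1)/R_m$.

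Finally let $m\to\infty$. Then $R_k=(q_k^2+e^{-2})/2+o(1)$ uniformly in $k$, and
\[
\sum_kd_k\to1+\int_{1/e}^1\frac{dq}{q^3}=\frac{e^2+1}{2},\qquad
\sum_kd_kR_k\to\frac\kappa2+\int_{1/e}^1\frac{q^2+e^{-2}}{2q^3}\,dq=1+\frac\kappa4.
\]
The bound on the shed tends to $(\kappa/4)/(\kappa/2)=1/2$. In the limit, then, $S(1)$ is at most $e^2/2$ with strong ties and equals $(e^2+1)/2$ with weak ties. The ratio of these numbers is $\kappa$.

\end{document}
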